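# Hidden Levels in Decentralized Hierarchical Convex Optimization with Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the limit of Iiduka's incremental algorithm for minimizing a strongly convex function over the solutions of a variational inequality posed on the common fixed points of firmly nonexpansive mappings in $\mathbb{R}^N$. The algorithm uses a step size $\alpha_n$ for the objective and a step size $\lambda_n$ for the variational inequality. We assume that the mappings in the constraints are semialgebraic, that both step sizes tend to zero and vary slowly, and that $\lambda_n$ is nonincreasing. The main result is that the two given constraint levels extend to a finite chain of nested monotone inclusions. Each added *hidden level* has a rational exponent $\theta>1$ and takes priority over the objective when $\alpha_n=o(\lambda_n^\theta)$. The chain decides whether the iterates are bounded and, if they are, identifies all their cluster points. Conversely, every finite, strictly nested hierarchy of convex semialgebraic objectives on a compact convex semialgebraic set occurs as a chain of hidden levels. Within the above class of step sizes, the algorithm therefore solves all semialgebraic instances if and only if $\alpha_n/\lambda_n\to0$ and $\log\alpha_n/\log\lambda_n\to1$. For piecewise affine mappings, as in network utility maximization, there are no hidden levels and the first condition suffices.

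**Keywords** decentralized optimization · fixed point · graphical convergence · hierarchical constrained convex optimization · incremental optimization algorithm · semialgebraic mapping

**Mathematics Subject Classification** 65K15 · 90C25 · 47H05 · 14P10

## 1 Introduction

A triple-hierarchical constrained convex optimization problem [13,14] has three levels: a common fixed point problem, a monotone variational inequality over the fixed points, and a strongly convex minimization over the solutions of that inequality. Such problems arise in network resource allocation and optimal control when hard constraints, soft constraints, and a performance criterion have to be treated in this order.

Iiduka [14] proposed a decentralized algorithm that visits the component functions and operators one at a time. It applies the objective with step size $\alpha_n$ and the operator of the variational inequality with step size $\lambda_n$. Theorem 4.1 of [14] asserts convergence to the solution, without an error bound, for step sizes with $\lambda_n=o(\alpha_n)$. That assertion is incorrect. On the real line, take the identity mapping, the operator $x\mapsto x-1$, and the objective $x^2/2$. The solution is $1$, but the iterates
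$$x_{n+1}=(1-\lambda_n)(1-\alpha_n)x_n+\lambda_n$$
tend to $0$ whenever $\lambda_n=o(\alpha_n)$ and $\sum_n\alpha_n=+\infty$. The same loss of the middle level is identified for a centralized method in the corrected version of [18].

The natural remedy is to take $\alpha_n=o(\lambda_n)$, as the application algorithms of [14] in effect do. Results for related methods [15,18] then give convergence to the solution under an error bound, provided that $\alpha_n$ is not too small. We ask what lies beyond this range: *which problem does the algorithm solve when $\alpha_n$ is much smaller than $\lambda_n$?*

The main contribution is an answer for semialgebraic constraints and slowly varying step sizes. We show that the constraint mappings generate finitely many further levels, which do not appear in the statement of the problem (Theorem 4.1). Each is a monotone inclusion on the solution set of the preceding level, and each has a rational exponent $\theta$. The algorithm inserts the objective into this longer hierarchy at the position where $\alpha_n$ falls among the powers $\lambda_n^\theta$ (Theorem 4.2). For $\alpha_n=(n+1)^{-a}$ and $\lambda_n=(n+1)^{-b}$, with $0<a<1$ and $b>0$, the outcome is thus a step function of $a/b$ with finitely many jumps, all at rational points.

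The second contribution is a converse (Theorem 4.3). One extra variable suffices to hide any finite, strictly nested hierarchy of convex semialgebraic objectives on a compact convex semialgebraic set, with any increasing rational exponents greater than $1$. Decentralization alone can also create a hidden level. That level need not be paramonotone, and it can change completely when the order of three operators is reversed. Together, these results characterize the slowly varying step sizes for which the conclusion of [14] holds on all semialgebraic instances (Corollary 4.1).

Section 2 collects preliminaries, and Section 3 states the problem and discusses earlier work. Section 4 states and proves the results and then treats the two applications considered in [14]. Section 5 concludes the paper.

## 2 Mathematical preliminaries

Let $\mathrm{Id}$ be the identity on $\mathbb{R}^N$. For a nonempty closed convex set $S$, we write $P_S$, $\mathrm{d}(\cdot,S)$, and $\mathcal N_S$ for the projection, the distance function, and the normal cone operator. By convention, $\mathcal N_\emptyset$ has empty graph. The notation $s\ll t$ means $s/t\to0$, and $\lambda^{+\infty}:=0$.

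### 2.1 Monotone operators and graphical convergence

A mapping $A$ is *$\sigma$-inverse-strongly monotone*, where $\sigma>0$, if $\langle A(x)-A(y),x-y\rangle\ge\sigma\|A(x)-A(y)\|^2$ for all $x,y$. Equivalently, $\mathrm{Id}-2\sigma A$ is nonexpansive. A mapping $T$ is *firmly nonexpansive* if $\mathrm{Id}-T$ is $1$-inverse-strongly monotone.

For a set-valued operator $B$, put $\operatorname{zer}B:=B^{-1}(0)$ and $\mathrm{Res}_B:=(\mathrm{Id}+B)^{-1}$, and let $\overline{\operatorname{dom}}\,B$ be the closure of its domain. We set $\mathrm{VI}(S,A):=\operatorname{zer}(A+\mathcal N_S)$. We write $B_n\to B$ if every point of the graph of $B$ is a limit of points of the graphs of $B_n$, and every cluster point of a sequence taken from these graphs belongs to the graph of $B$.

**Proposition 2.1** [5], [17, Chapter 12] *Let $B$ and $B_n$ be maximal monotone operators on $\mathbb{R}^N$.*

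(i) *$\mathrm{Res}_B$ is everywhere defined and nonexpansive. We have $B_n\to B$ if and only if $\mathrm{Res}_{B_n}\to\mathrm{Res}_B$ pointwise. Every pointwise limit of such resolvents is the resolvent of a maximal monotone operator.*

(ii) *The sets $S:=\overline{\operatorname{dom}}\,B$ and $Z:=\operatorname{zer}B$ are closed and convex, and $B+\mathcal N_S=B$. If $S$ is bounded, then $Z\ne\emptyset$.*

(iii) *$\mathrm{Res}_{B/c}(u)\to P_S(u)$ as $c\to+\infty$. As $c\downarrow0$, it tends to $P_Z(u)$ if $Z\ne\emptyset$, and its norm tends to $+\infty$ otherwise.*

(iv) *If $F$ is maximal monotone with full domain, then $B+F$ is maximal monotone. If $F$ is also strongly monotone, then $B+F$ has exactly one zero.*

### 2.2 Semialgebraic mappings

A set is *semialgebraic* if it is a finite union of sets described by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, the class is closed under sums, compositions, and inverses. It contains rational powers, projections onto closed convex semialgebraic sets, and proximal mappings of proper lower semicontinuous convex semialgebraic functions.

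**Proposition 2.2**

(i) [7, Chapter 2] *A real-valued semialgebraic function $\rho$ satisfies $Q(x,\rho(x))\equiv0$ for some nonzero polynomial $Q$.*

(ii) [12, Chapter 3] *Let $\rho(\lambda,y)$ be real-valued, semialgebraic, and continuous in $\lambda\in(0,\bar\lambda]$. For each $y$, the interval $(0,\bar\lambda]$ splits into finitely many intervals on which $\rho(\cdot,y)$ is monotone, and their number is bounded independently of $y$. In particular, a bounded continuous semialgebraic curve converges as $\lambda\downarrow0$ and has finite length.*

(iii) [2] *A semialgebraic nonexpansive mapping from a subset of $\mathbb{R}^N$ to $\mathbb{R}^N$ has a semialgebraic nonexpansive extension to $\mathbb{R}^N$.*

## 3 Triple-hierarchical problem with semialgebraic constraints

**Assumption 3.1**

(A1) *$T_1,\dots,T_K\colon\mathbb{R}^N\to\mathbb{R}^N$ are firmly nonexpansive, and $C:=\bigcap_k\mathrm{Fix}(T_k)\neq\emptyset$.*

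(A2) *$A_1,\dots,A_J\colon\mathbb{R}^N\to\mathbb{R}^N$ are inverse-strongly monotone, and $\mathrm{VI}(C,A)\ne\emptyset$, where $A:=\sum_jA_j$.*

(A3) *$f_1,\dots,f_I\colon\mathbb{R}^N\to\mathbb{R}$ have Lipschitz continuous gradients, and $f:=\sum_if_i$ is $\beta$-strongly convex.*

(A4) *All $T_k$ and $A_j$ are semialgebraic.*

Conditions (A1)–(A3) are those of [14], except that strong convexity is required only of the sum $f$. The functions $f_i$ need not be semialgebraic, and no set is assumed to be bounded. We put $T:=T_K\cdots T_1$, so that $\mathrm{Fix}(T)=C$ [5, Corollary 4.37].

**Problem 3.1** *Under Assumption 3.1, find the unique minimizer of $f$ over $\mathrm{VI}(C,A)$.*

### 3.1 Earlier results related to Problem 3.1

Without the middle level, the problem is solved by the hybrid steepest descent method [20]. With it, the analysis in [13] requires a condition on the iterates themselves. Maingé and Moudafi [15] instead assume an error bound
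$$\|x-T(x)\|\ge\kappa\,\mathrm{d}(x,C)^\gamma \tag{1}$$
and choose, in our notation,
$$\lambda_n^{1+1/\gamma}\ll\alpha_n\ll\lambda_n. \tag{2}$$
Cabot [9] uses a growth condition of the same kind. The recent penalty method in [16] reaches a least-norm solution under a qualification condition.

The closest result is in the corrected version of Shafiei, Kungurtsev, and Marecek [18]. For a centralized method, they show that the middle level is ignored if $\lambda_n\ll\alpha_n$, and that a regularized problem is solved if $\alpha_n/\lambda_n$ has a positive finite limit. For $\alpha_n\ll\lambda_n$, they obtain the trilevel solution under an error bound and further restrictions on the step sizes. To our knowledge, the limit in the rest of the range $\alpha_n\ll\lambda_n$ has not been described.

Fixed points of compositions of small steps were studied by Baillon, Combettes, and Cominetti [4]. Their stability condition [4, (3.16)] requires every solution of the averaged problem to be a limit of such fixed points. Cominetti, Roshchina, and Williamson [11] constructed three compact convex sets, one of them not semialgebraic, for which these fixed points oscillate as the step size vanishes.

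We borrow two ideas. Extracting successive selection problems by rescaling is the method of asymptotic development by $\Gamma$-convergence [1,3], and it has a counterpart for linear systems with several time scales [10]. Using semialgebraic structure to obtain limits of discounted fixed points comes from stochastic games [6,8]. Here we show that, for nonlinear monotone operators, finitely many rescalings account for every relation between two small parameters.

## 4 Hidden levels of the incremental algorithm

Define
$$H_\alpha:=(\mathrm{Id}-\alpha\nabla f_I)\cdots(\mathrm{Id}-\alpha\nabla f_1),\qquad G_\lambda:=T(\mathrm{Id}-\lambda A_J)\cdots(\mathrm{Id}-\lambda A_1).$$
The method of [14] can be written as follows.

**Algorithm 1** Given $x_0\in\mathbb{R}^N$, compute, for $n=0,1,\dots$,
$$y_n:=H_{\alpha_n}(x_n),\qquad x_{n+1}:=G_{\lambda_n}(y_n).$$

**Assumption 4.1** *The sequences $(\alpha_n)$ and $(\lambda_n)$ are positive and tend to $0$, $(\lambda_n)$ is nonincreasing, and*
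$$\left|\frac{\alpha_{n+1}}{\alpha_n}-1\right|+\left|\frac{\lambda_{n+1}}{\lambda_n}-1\right|=o(\alpha_n).$$

This assumption is weaker than [14, Assumption 4.1] and does not prescribe which step size is larger. It gives $1/\alpha_{n+1}-1/\alpha_n\to0$, and hence $\sum_n\alpha_n=+\infty$. It holds for
$$\alpha_n=(n+1)^{-a},\qquad\lambda_n=(n+1)^{-b}\qquad(0<a<1,\ b>0). \tag{3}$$

Fix $\bar\lambda\in(0,1)$ such that $G_\lambda$ is nonexpansive for $0\le\lambda\le\bar\lambda$. For these $\lambda$, the operator
$$M_\lambda:=\mathrm{Id}-G_\lambda$$
is continuous and monotone, hence maximal monotone. The first theorem describes it at all scales.

**Theorem 4.1** *Under Assumption 3.1, there are an integer $r\ge1$, rational numbers*
$$0=\theta_0<1=\theta_1<\theta_2<\dots<\theta_r,$$
*and maximal monotone operators $B_0,\dots,B_r$ with the following properties, where $S_\ell:=\operatorname{zer}B_\ell$ and $\theta_{r+1}:=+\infty$.*

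(i) *$\lambda^{-\theta_\ell}M_\lambda\to B_\ell$ as $\lambda\downarrow0$. Moreover, $B_0=\mathrm{Id}-T$ and $B_1=A+\mathcal N_C$, so that $S_0=C$ and $S_1=\mathrm{VI}(C,A)$.*

(ii) *$\overline{\operatorname{dom}}\,B_\ell=S_{\ell-1}$ for $1\le\ell\le r$, and $S_\ell\subsetneq S_{\ell-1}$ for $2\le\ell\le r$.*

(iii) *$\mu^{-1}M_\lambda\to\mathcal N_{S_\ell}$ whenever $\lambda\to0$ and $\lambda^{\theta_{\ell+1}}\ll\mu\ll\lambda^{\theta_\ell}$, where $0\le\ell\le r$.*

(iv) *Every cluster point, as $\lambda\downarrow0$, of fixed points of $G_\lambda$ lies in $S_r$, and $\mathrm{d}(z,\mathrm{Fix}(G_\lambda))\to0$ for all $z\in S_r$.*

We call $(\theta_\ell,B_\ell)$, $2\le\ell\le r$, the *hidden levels*. They are uniquely determined: their exponents are exactly the numbers $\theta>1$ for which the limit of $\lambda^{-\theta}M_\lambda$ has nonempty graph and is not a normal cone operator. They do not depend on $f$.

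Only the last set $S_r$ can be empty, and it is nonempty if $\mathrm{VI}(C,A)$ is bounded, by Proposition 2.1(ii). By (iv), the analogue of the stability condition of [4] holds exactly when there are no hidden levels.

Let $p_\ell$ be the minimizer of $f$ over $S_\ell$ when $S_\ell\neq\emptyset$. Thus $p_1$ solves Problem 3.1. For $c>0$, let $p_\ell(c)$ be the zero of $B_\ell+c\nabla f$.

**Theorem 4.2** *Under Assumptions 3.1 and 4.1, the sequence $(x_n)$ generated by Algorithm 1 is bounded if and only if*
$$S_r\neq\emptyset\quad\text{or}\quad\liminf_{n\to+\infty}\alpha_n/\lambda_n^{\theta_r}>0. \tag{4}$$
*If (4) holds, then the following statements are valid along any subsequence of the indices.*

(i) *If $\lambda_n^{\theta_{\ell+1}}\ll\alpha_n\ll\lambda_n^{\theta_\ell}$, then $x_n\to p_\ell$.*

(ii) *If $\alpha_n/\lambda_n^{\theta_\ell}\to c\in(0,+\infty)$, then $x_n\to p_\ell(c)$.*

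Every subsequence has a further subsequence of type (i) or (ii), so the theorem identifies all cluster points of a bounded run. For the step sizes (3), it gives the following table.

| Ratio of exponents | Behavior of $(x_n)$ |
|---|---|
| $a/b<1$ | converges to the minimizer of $f$ over $C$ |
| $1<a/b<\theta_2$ | converges to the solution of Problem 3.1 |
| $\theta_\ell<a/b<\theta_{\ell+1}$, $\ell\ge2$ | converges to $p_\ell$, or is unbounded if $S_\ell=\emptyset$ |
| $a/b=\theta_\ell$, $\ell\ge1$ | converges to the zero of $B_\ell+\nabla f$ |

The next theorem shows how varied the hidden levels can be.

**Theorem 4.3**

(i) *Let $W_1\subset\mathbb{R}^d$ be nonempty, compact, convex, and semialgebraic. Let $\phi_2,\dots,\phi_m\colon\mathbb{R}^d\to\mathbb{R}$ be convex and semialgebraic, with $W_\ell:=\operatorname{argmin}_{W_{\ell-1}}\phi_\ell\neq W_{\ell-1}$. Let $1<q_2<\dots<q_m$ be rational. Then there is an instance of Problem 3.1 in $\mathbb{R}^{d+1}$, with $J=K=1$, $A_1$ constant, and $T_1$ a proximal mapping, such that*
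$$r=m,\qquad\theta_\ell=q_\ell\ \ (2\le\ell\le m),\qquad S_\ell=W_\ell\times\{0\}\ \ (1\le\ell\le m).$$

(ii) *Let $W$ be the closed unit ball of $\mathbb{R}^d$, and let $F^+,F^-\colon\mathbb{R}^d\to\mathbb{R}^d$ be nonzero monotone polynomial mappings. Then there is an instance in $\mathbb{R}^{d+1}$, with $K=1$, $T_1=P_C$, $J=3$, and $S_1=W\times\{0\}$, such that $\theta_2=4$ and*
$$B_2(w,t)=\left(\tfrac1{27}F^+(w),0\right)+\mathcal N_{S_1}(w,t).$$
*If the order of $A_1,A_2,A_3$ is reversed, the same holds with $F^-$ in place of $F^+$. If the three operators are replaced by their sum, there is no hidden level.*

In (ii), a planar rotation $F^+$ through a right angle gives a hidden level that is not paramonotone, although every $A_j$ is. The choice $F^\pm(w)=w-w^\pm$, with $w^\pm\in W$, shows the effect on the iterates. Under Assumption 4.1 with $\alpha_n\ll\lambda_n^4$, the two orders lead to the arbitrary points $(w^+,0)$ and $(w^-,0)$, whatever $f$ is. The centralized algorithm with the same step sizes converges to the solution.

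**Corollary 4.1** *Let the step sizes satisfy Assumption 4.1. Algorithm 1 converges to the solution of Problem 3.1 for all data satisfying Assumption 3.1 if and only if*
$$\lim_{n\to+\infty}\frac{\alpha_n}{\lambda_n}=0\quad\text{and}\quad\lim_{n\to+\infty}\frac{\log\alpha_n}{\log\lambda_n}=1. \tag{5}$$

No pair of the form (3) satisfies (5). A pair that satisfies both (5) and Assumption 4.1 is
$$\lambda_n=(n+2)^{-b},\qquad\alpha_n=\frac{\lambda_n}{\log(n+2)}\qquad(0<b<1). \tag{6}$$

We now compare these results with Subsection 3.1. The limits $p_0$ and $p_1(c)$ are the incremental counterparts of those in [18]. Condition (2) keeps $\alpha_n$ between $\lambda_n^{\theta_2}$ and $\lambda_n$ (Proposition 4.1 below), so an analysis under (2) never meets a hidden level. The sufficiency of (5) is what (2) and the Łojasiewicz inequality suggest. Its necessity rests on the description of the limit beyond $\theta_2$.

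### 4.1 Proof of Theorem 4.1

For $\lambda\in(0,\bar\lambda]$, $\mu>0$, and $u\in\mathbb{R}^N$, put $R(\lambda,\mu,u):=\mathrm{Res}_{M_\lambda/\mu}(u)$. Thus
$$z=R(\lambda,\mu,u)\iff M_\lambda(z)=\mu(u-z). \tag{7}$$
The mapping $R$ is semialgebraic and is nonexpansive in $u$. It is continuous, because $z$ is the fixed point of the contraction $(G_\lambda+\mu u)/(1+\mu)$.

For $0\le\theta<\theta'\le+\infty$ and $0<\epsilon<\bar\lambda$, define
$$\Omega_\epsilon(\theta,\theta'):=\left\{(\lambda,\mu)\colon 0<\lambda<\epsilon,\ \ \lambda^{\theta'}/\epsilon<\mu<\epsilon\lambda^\theta\right\}.$$
These sets are nonempty and shrink as $\epsilon\downarrow0$. They are connected, since they are convex in logarithmic coordinates. A limit *in the sector* $(\theta,\theta')$ means a limit as $\epsilon\downarrow0$ that is uniform on $\Omega_\epsilon(\theta,\theta')$. Equivalently, it is a limit along all sequences with $\lambda\to0$ and $\lambda^{\theta'}\ll\mu\ll\lambda^\theta$.

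The first lemma combines the Newton polygon with this connectedness.

**Lemma 4.1** *There is a finite set $\Theta$ of nonnegative rational numbers, containing $0$ and $1$, with the following property. In the sector between any two consecutive elements of $\Theta\cup\{+\infty\}$, either $R(\lambda,\mu,u)$ converges for every $u$, or $\|R(\lambda,\mu,u)\|\to+\infty$ for every $u$.*

*Proof* Let $\rho$ be a coordinate of $R$. Proposition 2.2(i) gives an identity
$$\sum_{(p,q)\in E}c_{pq}\big(u,\rho(\lambda,\mu,u)\big)\,\lambda^p\mu^q=0, \tag{8}$$
where $E$ is a nonempty finite set of pairs of nonnegative integers and each $c_{pq}$ is a nonzero polynomial. Let $\Theta$ consist of $0$, $1$, and all positive solutions $s$ of $p+qs=p'+q's$ for distinct pairs in $E$, collected over all coordinates. Let $U$ be the set of $u$ for which none of the polynomials $c_{pq}(u,\cdot)$, for any coordinate, vanishes identically. Its complement is a finite union of proper algebraic sets, so $U$ is dense.

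Let $\theta<\theta'$ be consecutive, and fix a coordinate $\rho$. A single pair $(p_0,q_0)$ is the unique minimizer of $p+qs$ over $E$ for all $s\in(\theta,\theta')$. For every other pair in $E$, the quotient $\lambda^{p-p_0}\mu^{q-q_0}$ tends to $0$ in the sector:

- If $q=q_0$, then $p>p_0$.
- If $q>q_0$, the quotient equals $\lambda^{p-p_0+\theta(q-q_0)}(\mu/\lambda^\theta)^{q-q_0}$, and the first exponent is nonnegative.
- If $q<q_0$, then $\theta'<+\infty$. The quotient equals $\lambda^{p-p_0+\theta'(q-q_0)}(\lambda^{\theta'}/\mu)^{q_0-q}$, and again the first exponent is nonnegative.

Fix $u\in U$. Dividing (8) by $\lambda^{p_0}\mu^{q_0}$ shows that every finite cluster value of $\rho(\cdot,\cdot,u)$ in the sector is a root of $c_{p_0q_0}(u,\cdot)$. Hence there are finitely many cluster values in $[-\infty,+\infty]$. On the other hand, the set of cluster values is
$$\bigcap_{\epsilon}\overline{\rho\big(\Omega_\epsilon(\theta,\theta'),u\big)},$$
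a nested intersection of nonempty closed intervals of $[-\infty,+\infty]$. It is therefore a nonempty interval, and so it is a single point.

Thus every coordinate has a limit in $[-\infty,+\infty]$ for every $u\in U$. If one of these limits is infinite, nonexpansivity in $u$ gives $\|R\|\to+\infty$ for all $u$. Otherwise $R$ converges for $u\in U$, and nonexpansivity extends the convergence to all $u$. □

*Proof of Theorem 4.1* Write $\Theta=\{\vartheta_0<\dots<\vartheta_m\}$ and $\vartheta_{m+1}:=+\infty$.

*Step 1: construction of the chain.* Since $M_\lambda\to\mathrm{Id}-T$ locally uniformly, we have $\lambda^{-\vartheta_0}M_\lambda\to D_0:=\mathrm{Id}-T$. Suppose that $\lambda^{-\vartheta_i}M_\lambda\to D_i$, where $D_i$ is maximal monotone. Put $Z_i:=\operatorname{zer}D_i$ and $\Omega_\epsilon:=\Omega_\epsilon(\vartheta_i,\vartheta_{i+1})$.

For $0<c<\epsilon$, the curve $\mu=c\lambda^{\vartheta_i}$ lies in $\Omega_\epsilon$ for small $\lambda$, and $R(\lambda,\mu,u)\to\mathrm{Res}_{D_i/c}(u)$ along it. Consequently, as $c\downarrow0$, $\mathrm{Res}_{D_i/c}(u)$ has the same limit as $R$ has in the sector, or diverges in norm if $R$ does. Lemma 4.1 and Proposition 2.1(iii) give
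$$Z_i\ne\emptyset\ \Longrightarrow\ R(\lambda,\mu,u)\to P_{Z_i}(u)\ \text{ in the sector }(\vartheta_i,\vartheta_{i+1}). \tag{9}$$

If $Z_i=\emptyset$ or $i=m$, we stop. Otherwise $R(\cdot,\cdot,0)$ is bounded on some $\Omega_\epsilon$. For $c>1/\epsilon$, the curve $\mu=c\lambda^{\vartheta_{i+1}}$ lies in $\Omega_\epsilon$ for small $\lambda$. By (7), the graphs of $\lambda^{-\vartheta_{i+1}}M_\lambda$ then meet a fixed bounded set, so their resolvents are bounded at each $u$ as $\lambda\downarrow0$. These resolvents are semialgebraic in $\lambda$, and therefore converge. By Proposition 2.1(i), $\lambda^{-\vartheta_{i+1}}M_\lambda$ converges to a maximal monotone operator $D_{i+1}$.

Given $u$ and $\delta>0$, use (9) to choose $\epsilon$ such that $\|R(\cdot,\cdot,u)-P_{Z_i}(u)\|\le\delta$ on $\Omega_\epsilon$. Passing to the limit along the same curves gives
$$\|\mathrm{Res}_{D_{i+1}/c}(u)-P_{Z_i}(u)\|\le\delta\qquad(c>1/\epsilon).$$
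Proposition 2.1(iii) now yields $\overline{\operatorname{dom}}\,D_{i+1}=Z_i$. In particular, $Z_{i+1}\subset Z_i$, and the construction continues.

*Step 2: the exponent $1$.* For $z\in C$, we have $M_\lambda(z)=\mathcal O(\lambda)$. Hence $Z_i=C$ whenever $\vartheta_i<1$, and the construction reaches the index $i$ with $\vartheta_i=1$.

Let $x_\lambda$ be bounded, and put $w_\lambda:=(\mathrm{Id}-\lambda A_J)\cdots(\mathrm{Id}-\lambda A_1)(x_\lambda)$. Since the $A_j$ are Lipschitz continuous, $w_\lambda=x_\lambda+\mathcal O(\lambda)$ and
$$M_\lambda(x_\lambda)=(\mathrm{Id}-T)(w_\lambda)+\lambda A(w_\lambda)+\mathcal O(\lambda^2). \tag{10}$$
The operator $\mathrm{Id}-T$ is monotone and vanishes on $C$, so
$$\langle M_\lambda(x_\lambda),w_\lambda-z\rangle\ge\lambda\langle A(w_\lambda),w_\lambda-z\rangle-\mathcal O(\lambda^2)\qquad(z\in C). \tag{11}$$
If $v\in D_i(x)$, then $x\in C$, and we can choose $x_\lambda\to x$ with $\lambda^{-1}M_\lambda(x_\lambda)\to v$. Inequality (11) gives $\langle v-A(x),x-z\rangle\ge0$ for all $z\in C$. Thus $D_i\subset A+\mathcal N_C$, and equality follows from the maximality of $D_i$.

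*Step 3: removal of inactive exponents.* Among the constructed indices, discard those with $\vartheta_i\notin\{0,1\}$ and $Z_i=Z_{i-1}$. For such an index, Proposition 2.1(ii) gives $D_i\supset\mathcal N_{Z_i}$, and hence $D_i=\mathcal N_{Z_i}$. Denote the remaining pairs by $(\theta_\ell,B_\ell)$. They satisfy (i) and (ii).

To prove (iii), take a sequence with $\lambda\to0$ and $\lambda^{\theta_{\ell+1}}\ll\mu\ll\lambda^{\theta_\ell}$. Suppose first that $S_\ell\ne\emptyset$. Every subsequence has a further subsequence on which all ratios $\mu/\lambda^{\vartheta_i}$ converge in $[0,+\infty]$. This subsequence either is covered by (9) with $Z_i=S_\ell$, or satisfies $\mu/\lambda^{\vartheta_i}\to c\in(0,+\infty)$ for a discarded index with $D_i=\mathcal N_{S_\ell}$. In both cases $R(\lambda,\mu,u)\to P_{S_\ell}(u)$, as required.

If $S_\ell=\emptyset$, the graphs of $\mu^{-1}M_\lambda$ have no cluster point. Indeed, a cluster point $(x,v)$ would give $0\in B_\ell(x)$, because $\mu\ll\lambda^{\theta_\ell}$. This completes the proof of (iii).

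The first statement of (iv) follows from (i). For the second, let $z\in S_r$ and $\delta>0$. Then the construction ended at $i=m$, and (9) gives $\|R(\lambda,\mu,z)-z\|\le\delta$ on some $\Omega_\epsilon(\vartheta_m,+\infty)$. Fix $\lambda<\epsilon$ and let $\mu\downarrow0$. By (7), any cluster point of $R(\lambda,\mu,z)$ is a fixed point of $G_\lambda$, and it lies within $\delta$ of $z$. □

The same estimates show what an error bound contributes.

**Proposition 4.1** *Let Assumption 3.1 hold, and let $\gamma\ge1$. If (1) holds on each bounded set, with $\kappa>0$ depending on the set, then $\theta_2\ge1+1/\gamma$.*

*Proof* Suppose that $\theta_2<1+1/\gamma$. Let $z\in S_1$ and $v\in B_2(x)$, and choose $x_\lambda\to x$ with $\lambda^{-\theta_2}M_\lambda(x_\lambda)\to v$. By (10) and (1), $\mathrm{d}(w_\lambda,C)=\mathcal O(\lambda^{1/\gamma})$. Since $z\in\mathrm{VI}(C,A)$,
$$\langle A(w_\lambda),w_\lambda-z\rangle\ge\langle A(z),w_\lambda-z\rangle\ge-\|A(z)\|\,\mathrm{d}(w_\lambda,C).$$
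Dividing (11) by $\lambda^{\theta_2}$ gives $\langle v,x-z\rangle\ge0$. By maximality, $0\in B_2(z)$. Thus $S_2=S_1$, contrary to Theorem 4.1(ii). □

### 4.2 Proof of Theorem 4.2

We compare $(y_n)$ with a curve $\lambda\mapsto R(\lambda,\mu,u)$, keeping $\mu$ and $u$ fixed over a block of iterations. The length of such a curve is controlled by its diameter.

**Lemma 4.2** *There are constants $\kappa_1,\kappa_2$, and $n_0$ with the following property. Let $n_0\le\nu<n$, $\mu>0$, and $u\in\mathbb{R}^N$. Put $z_k:=R(\lambda_k,\mu,u)$ and $z_k':=z_k-\mu(u-z_k)$. Then*
$$\|y_n-z_n\|\le\exp\Big(-\frac\beta2\sum_{k=\nu}^{n-1}\alpha_k\Big)\|y_\nu-z_\nu\|+\sum_{k=\nu}^{n-1}e_k+\kappa_2\max_{\nu\le k,k'\le n}\|z_k-z_{k'}\|, \tag{12}$$
*where*
$$e_k:=\|\mu(u-z_k)+\alpha_{k+1}\nabla f(z_k')\|+\kappa_1\alpha_{k+1}^2(1+\|z_k'\|).$$

*Proof* The intermediate points in the computation of $H_\alpha(x)$ lie within $\mathcal O(\alpha(1+\|x\|))$ of $x$. Hence, for some $\kappa_1$ and all $\alpha\le1$,
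$$\|H_\alpha(x)-x+\alpha\nabla f(x)\|\le\kappa_1\alpha^2(1+\|x\|).$$
For small $\alpha$, the mapping $\mathrm{Id}-\alpha\nabla f$ is $(1-\beta\alpha)$-Lipschitz continuous. By (7), $z_k'=G_{\lambda_k}(z_k)$, so $\|x_{k+1}-z_k'\|\le\|y_k-z_k\|$. For large $k$, these facts give
$$\|y_{k+1}-z_k'+\alpha_{k+1}\nabla f(z_k')\|\le(1-\beta\alpha_{k+1}+\kappa_1\alpha_{k+1}^2)\|y_k-z_k\|+\kappa_1\alpha_{k+1}^2(1+\|z_k'\|).$$
Since $\alpha_{k+1}/\alpha_k\to1$, there is $n_0$, independent of $\mu$ and $u$, such that for $k\ge n_0$,
$$\|y_{k+1}-z_{k+1}\|\le e^{-\beta\alpha_k/2}\|y_k-z_k\|+e_k+\|z_{k+1}-z_k\|.$$
Now iterate this inequality. Because $(\lambda_k)$ is nonincreasing, Proposition 2.2(ii) splits each coordinate of $(z_k)$ into monotone runs whose number is bounded independently of $\mu$ and $u$. Therefore $\sum_{k=\nu}^{n-1}\|z_{k+1}-z_k\|$ is at most the last term of (12), for a suitable $\kappa_2$. □

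*Proof of Theorem 4.2* Fix $L\ge1$. For large $n$, let $\nu=\nu(n)$ be the largest index with $\sum_{k=\nu}^{n-1}\alpha_k\ge L$. Then $\nu\to+\infty$, and this sum is eventually at most $L+1$. Summing the logarithms of the ratios in Assumption 4.1 gives
$$\max_{\nu\le k\le n}\left(\Big|\frac{\alpha_k}{\alpha_n}-1\Big|+\Big|\frac{\lambda_k}{\lambda_n}-1\Big|\right)\to0. \tag{13}$$

*Step 1: condition (4) implies boundedness.* Take $L=1$, $\mu=\alpha_n$, and $u=0$. We claim that the points $z_k=R(\lambda_k,\alpha_n,0)$, $\nu\le k\le n$, are bounded uniformly in $n$. Any sequence of pairs $(k,n)$ with $n\to+\infty$ has a subsequence on which all ratios $\alpha_n/\lambda_k^{\theta_\ell}$ converge in $[0,+\infty]$. On it, Theorem 4.1 shows that $\alpha_n^{-1}M_{\lambda_k}$ converges to some $B_\ell/c$ or to some $\mathcal N_{S_\ell}$. In the latter case, $S_\ell\ne\emptyset$ by (4) and (13). The resolvents therefore converge on the subsequence, which proves the claim.

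It follows that $e_k=\mathcal O(\alpha_k)$ uniformly, and (12) gives
$$\|y_n\|\le e^{-\beta/2}\|y_{\nu(n)}\|+\mathcal O(1).$$
By induction, $(y_n)$ is bounded, and hence so is $(x_n)$.

*Step 2: identification of the limit.* Let $n$ run through a subsequence of type (i) or (ii). Put $D:=\mathcal N_{S_\ell}$ and $p:=p_\ell$ in case (i), and put $D:=B_\ell/c$ and $p:=p_\ell(c)$ in case (ii). In both cases $-\nabla f(p)\in D(p)$. Thus $u:=p-\nabla f(p)$ satisfies $\mathrm{Res}_D(u)=p$.

Apply Lemma 4.2 with this $u$, with $\mu=\alpha_n$, and with any fixed $L$. By (13) and Theorem 4.1, $\alpha_n^{-1}M_{\lambda_k}\to D$ for every choice of $k=k(n)\in[\nu,n]$. Hence $\max_{\nu\le k\le n}\|z_k-p\|\to0$. The last term of (12) therefore tends to $0$. Moreover, uniformly on the block,
$$\mu(u-z_k)=-\alpha_n\nabla f(p)+o(\alpha_n),\qquad\alpha_{k+1}\nabla f(z_k')=\alpha_n\nabla f(p)+o(\alpha_n).$$
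Thus $\sum_{k=\nu}^{n-1}e_k\to0$, and along the subsequence,
$$\limsup\|y_n-p\|\le e^{-\beta L/2}\sup_k\|y_k-p\|.$$
Let $L\to+\infty$. Since $x_n-y_n=\mathcal O(\alpha_n)$, we obtain $x_n\to p$.

*Step 3: boundedness implies (4).* Suppose that $(x_n)$ is bounded and $S_r=\emptyset$. By Proposition 2.1(iii), there is $c>0$ with
$$\|\mathrm{Res}_{B_r/c}(0)\|>1+2\sup_n\|x_n\|.$$
Put $\mu_k:=c\lambda_k^{\theta_r}$ and $\zeta_k:=R(\lambda_k,\mu_k,0)$. Then $\zeta_k\to\mathrm{Res}_{B_r/c}(0)$, and $\sum_k\|\zeta_{k+1}-\zeta_k\|<+\infty$ by Proposition 2.2(ii). For large $k$, we have $\|\zeta_k\|\ge1$ and $\|x_{k+1}\|\le\|\zeta_k\|/2$. Convexity of the norm gives
$$\|(1+\mu_k)\zeta_k-x_{k+1}\|\ge\|\zeta_k-x_{k+1}\|+\mu_k\frac{\langle\zeta_k,\zeta_k-x_{k+1}\rangle}{\|\zeta_k-x_{k+1}\|}\ge\|\zeta_k-x_{k+1}\|+\frac{\mu_k}3.$$
By (7), $G_{\lambda_k}(\zeta_k)=(1+\mu_k)\zeta_k$, so the left side is at most $\|\zeta_k-y_k\|$. Hence
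$$\frac{\mu_k}{3}\le\|\zeta_k-x_k\|-\|\zeta_{k+1}-x_{k+1}\|+\|\zeta_{k+1}-\zeta_k\|+\mathcal O(\alpha_k).$$
Summing over a block with $L=1$ shows that $\sum_{k=\nu}^{n-1}\lambda_k^{\theta_r}$ is bounded in $n$. By (13), this sum is at least $(1-o(1))\lambda_n^{\theta_r}/\alpha_n$. Thus the second alternative in (4) holds. □

### 4.3 Proofs of Theorem 4.3 and Corollary 4.1

The next lemma identifies a hidden level from explicit approximate fixed points.

**Lemma 4.3** *In Theorem 4.1, let $1\le\ell\le r$, $S_\ell\ne\emptyset$, and $q>\theta_\ell$. Let $F$ be maximal monotone with full domain, and suppose that $\operatorname{zer}(F+\mathcal N_{S_\ell})\ne S_\ell$. Suppose also that each $(z,v)$ with $z\in S_\ell$ and $v\in F(z)$ is a limit, as $\lambda\downarrow0$, of points of the graph of $\lambda^{-q}M_\lambda$. Then $\ell<r$, $\theta_{\ell+1}=q$, and $B_{\ell+1}=F+\mathcal N_{S_\ell}$.*

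*Proof* If $\theta_{\ell+1}<q$, every $z\in S_\ell$ would be a zero of $B_{\ell+1}$, contrary to Theorem 4.1(ii). Hence $\lambda^{-q}M_\lambda$ converges to an operator $D$, which is $B_{\ell+1}$ if $q=\theta_{\ell+1}$ and is $\mathcal N_{S_\ell}$ otherwise. In both cases $\overline{\operatorname{dom}}\,D=S_\ell$. Proposition 2.1(ii) gives $D\supset F+\mathcal N_{S_\ell}$, and equality follows from Proposition 2.1(iv). The hypothesis on the zeros excludes $D=\mathcal N_{S_\ell}$. □

For the constructions, we make the step size act as the multiplier of an extra variable $t$.

**Lemma 4.4** *Let $W\subset\mathbb{R}^d$ be nonempty, closed, and convex. Let $\Lambda\colon W\times[-1,1]\to\mathbb{R}$ be continuous, convex in $w$, and concave and continuously differentiable in $\tau$, with $\Lambda(w,0)=\partial_\tau\Lambda(w,0)=0$. Define*
$$h(w,t):=\max_{|\tau|\le1}\{\tau t+\Lambda(w,\tau)\}\quad(w\in W),\qquad h(w,t):=+\infty\quad(w\notin W).$$
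*Take $J=K=1$, $T_1:=\mathrm{Res}_{\partial h}$, and $A_1:\equiv(0,-1)$. Then $C=\mathrm{VI}(C,A)=W\times\{0\}$. If $0<\lambda<1$, $t=-\partial_\tau\Lambda(w,\lambda)$, and $v$ is a subgradient of $\Lambda(\cdot,\lambda)$ at $w$ relative to $W$, then*
$$M_\lambda(w+v,t)=(v,0). \tag{14}$$

*Proof* The function $h$ is proper, lower semicontinuous, and convex. The conditions at $\tau=0$ show that $h\ge0$, with equality exactly on $W\times\{0\}$. This set is therefore $C$. It equals $\mathrm{VI}(C,A)$ because $A_1$ is orthogonal to it.

For the stated $t$, concavity shows that the maximum defining $h(w,t)$ is attained at $\tau=\lambda$. Thus, for $w'\in W$ and $t'\in\mathbb{R}$,
$$h(w',t')\ge\lambda t'+\Lambda(w',\lambda)\ge h(w,t)+\lambda(t'-t)+\langle v,w'-w\rangle.$$
Hence $(v,\lambda)\in\partial h(w,t)$, and $G_\lambda(w+v,t)=T_1(w+v,t+\lambda)=(w,t)$. □

*Proof of Theorem 4.3* (i) Let $L$ be a common Lipschitz constant of the $\phi_i$ on $W_1$. Put
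$$\psi_i:=\phi_i+L\,\mathrm{d}(\cdot,W_{i-1})-L',$$
where $L'$ is so large that all $\psi_i\le0$ on $W_1$. For $w\in W_1$, we have $\psi_i(w)\ge\phi_i(P_{W_{i-1}}(w))-L'$. Hence every point of $W_i$ minimizes $\psi_i$ over $W_1$. Apply Lemma 4.4 with $W=W_1$ and
$$\Lambda(w,\tau):=\sum_{i=2}^m|\tau|^{q_i}\psi_i(w).$$
The resulting data are semialgebraic, and $S_1=W_1\times\{0\}$.

Suppose that the levels up to $\ell-1$ are as claimed, where $2\le\ell\le m$. Let $w\in W_{\ell-1}$ and $\xi\in\partial\phi_\ell(w)$. Then $\xi\in\partial\psi_\ell(w)$, and $0$ is a subgradient of $\psi_i$ at $w$ relative to $W_1$ for $i<\ell$. Choose $\xi_i\in\partial\psi_i(w)$ for $i>\ell$. Formula (14) applies with
$$v=\lambda^{q_\ell}\xi+\sum_{i>\ell}\lambda^{q_i}\xi_i.$$
As $\lambda\downarrow0$, we have $(w+v,t)\to(w,0)$ and $\lambda^{-q_\ell}v\to\xi$. Lemma 4.3, with $F(w,t):=\partial\phi_\ell(w)\times\{0\}$, gives $\theta_\ell=q_\ell$ and $S_\ell=W_\ell\times\{0\}$.

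Finally, for $w\in W_m$ we can take $v=0$. Thus $(w,0)$ is a limit of fixed points of $G_\lambda$. Theorem 4.1(iv) gives $S_m\subset S_r$, so $r=m$.

(ii) Let $\kappa\ge1$ bound the norms of $F^\pm$ and of their Jacobians on $W$. Put $\epsilon:=1/(36\kappa)$, $C:=W\times[-\epsilon,\epsilon]$, and $t_\pm:=\max\{\pm t,0\}$. Define
$$\Psi(w,t):=t_+^3F^+(w)+t_-^3F^-(w)+9\kappa^2t^4w,$$
$$A_1(w,t):=(0,t-1),\qquad A_2(w,t):=(\Psi(w,t),t),\qquad A_3(w,t):=(0,t+1),$$
where $A_2$ is at first defined only on $C$. The operators $A_1$ and $A_3$ are $1$-inverse-strongly monotone.

The mapping $\Psi$ is continuously differentiable, and on $C$ it satisfies
$$\|\partial_t\Psi\|\le4\kappa t^2,\qquad\|\partial_w\Psi\|\le\kappa t^2,\qquad\langle(\partial_w\Psi)\xi,\xi\rangle\ge9\kappa^2t^4\|\xi\|^2.$$
For $\eta=(\xi,\tau)$, the Jacobian $A_2'$ therefore satisfies
$$\langle A_2'\eta,\eta\rangle\ge9\kappa^2t^4\|\xi\|^2-4\kappa t^2\|\xi\||\tau|+\tau^2\ge\kappa^2t^4\|\xi\|^2+\frac{\tau^2}2\ge\frac14\|A_2'\eta\|^2.$$
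Integration along segments and Jensen's inequality show that $A_2$ is $1/4$-inverse-strongly monotone on $C$. Applying Proposition 2.2(iii) to $\mathrm{Id}-A_2/2$, we extend $A_2$ to a semialgebraic $1/4$-inverse-strongly monotone mapping on $\mathbb{R}^{d+1}$.

On $C$, we have $A(w,t)=(\Psi(w,t),3t)$, which vanishes for $t=0$. Testing the variational inequality at $(w,t)$ against $(w,0)$ forces $t=0$. Thus $S_1=W\times\{0\}$.

Put $t_1:=\lambda/(3-3\lambda+\lambda^2)$ and $t_0:=(1-\lambda)^2t_1-\lambda$. Let $w$ be an interior point of $W$, and let $\lambda$ be small. Starting from $(w,t_0)$, the three steps give the last coordinates $t_1$, $(1-\lambda)t_1$, and $t_0$, and the final projection is inactive. Hence
$$\lambda^{-4}M_\lambda(w,t_0)=\big(\lambda^{-3}\Psi(w,t_1),0\big)\to\left(\tfrac1{27}F^+(w),0\right).$$
The set of limits of points of the graphs is closed, so the hypothesis of Lemma 4.3 holds for all $w\in W$. This gives $\theta_2$ and $B_2$. For the reversed order, the same computation applies with $-t_0$ and $-t_1$, and it produces $F^-$.

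If the operators are replaced by their sum, then $\mathrm{Fix}(G_\lambda)=\mathrm{Fix}(P_C(\mathrm{Id}-\lambda A))=S_1$ for all $\lambda>0$. Theorem 4.1(iv) gives $r=1$. □

*Proof of Corollary 4.1* If (5) holds, then $\lambda_n^\theta\ll\alpha_n\ll\lambda_n$ for every $\theta>1$. Since $S_r=\emptyset$ is possible only when $\theta_r>1$, condition (4) holds. Theorem 4.2(i) gives $x_n\to p_1$.

Conversely, suppose that the algorithm solves every instance. In the one-dimensional example of Section 1, we have $r=1$, $p_0=0$, $p_1(c)=1/(1+c)$, and $p_1=1$. Theorem 4.2 thus forces $\alpha_n/\lambda_n\to0$. In particular, $\liminf\log\alpha_n/\log\lambda_n\ge1$.

If the upper limit exceeded $1$, there would be a rational $q>1$ with $\alpha_n\ll\lambda_n^q$ along a subsequence. Apply Theorem 4.3(i) with $W_1=[0,1]$, $m=2$, $\phi_2(w)=-w$, and $q_2=q$, and take $f=\|\cdot\|^2/2$. The solution is $(0,0)$, but $x_n\to(1,0)$ along that subsequence. This is a contradiction. □

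**Remark 4.1** The case $S_r=\emptyset$ occurs. In Lemma 4.4, take $W=[0,+\infty)$ and $\Lambda(w,\tau)=-\tau^2w$. Formula (14) holds with $v=-\lambda^2$. Lemma 4.3 gives $\theta_2=2$ and $B_2=(-1,0)+\mathcal N_{S_1}$, which has no zero. With the step sizes (3) and $a>2b$, the iterates are unbounded for every $f$ satisfying (A3).

**Remark 4.2** Without (A4), there can be a continuum of outcomes. In Lemma 4.4, take $W=[2,3]$ and $\Lambda(w,\tau)=|\tau|^w-3\tau^2$, and let $I=1$ and $f=\|\cdot\|^2/2$. Suppose that $\lambda\to0$ and $\log\mu/\log\lambda\to\theta\in(2,3)$. By the intermediate value theorem, the equation $\lambda^w\log\lambda=-\mu w$ has a root $w\to\theta$. Formulas (14) and (7) give
$$R\big(\lambda,\mu,(-\mu w,t)\big)=(w-\mu w,t),\qquad t\to0.$$
Hence $R(\lambda,\mu,0)\to p:=(\theta,0)$. Note also that $p-\nabla f(p)=0$.

Steps 1 and 2 in the proof of Theorem 4.2 need only this limit and Lemma 4.2. That lemma remains valid, since the data are definable in the o-minimal structure $\mathbb{R}_{\exp}$ [19], and Proposition 2.2(ii) holds in every o-minimal structure [12]. Therefore, for the step sizes (3) with $2<a/b<3$, we have $x_n\to(a/b,0)$. The algorithm returns the ratio of its own step-size exponents.

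### 4.4 Application to network utility maximization

A continuous mapping is *piecewise affine* if it is affine on each of finitely many closed convex polyhedra that cover $\mathbb{R}^N$.

**Proposition 4.2** *Let Assumption 3.1 hold. If all $T_k$ and $A_j$ are piecewise affine, there is no hidden level. Hence, under Assumption 4.1, Algorithm 1 converges to the solution of Problem 3.1 whenever $\alpha_n/\lambda_n\to0$.*

*Proof* For $x,y\in S_1$, adding the two variational inequalities gives $\langle A(x)-A(y),x-y\rangle\le0$. By (A2), $A_j(x)=A_j(y)$ for every $j$. Thus each of the monotone mappings $E=A_j$ and $E=\mathrm{Id}-T_k$ is constant on $S_1$.

Let $V$ be the subspace parallel to the affine hull of $S_1$, and let $z$ be a relative interior point of $S_1$. Then $A(z)\in V^\perp$. For small $\eta$ and $s\in(0,1]$, we have $E(z+s\eta)-E(z)=s(E(z+\eta)-E(z))$. For small $v\in V$, monotonicity between $z+s\eta$ and $z+v\in S_1$ therefore gives
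$$\langle E(z+\eta)-E(z),s\eta-v\rangle\ge0.$$
Letting $s\downarrow0$ and using both signs of $v$, we obtain $E(z+\eta)-E(z)\in V^\perp$.

If $x$ is near $z$ and $\lambda$ is small, all intermediate points in the computation of $G_\lambda(x)$ are near $z$. Summing their displacements gives $M_\lambda(x)\in\lambda A(z)+V^\perp=V^\perp$.

Suppose that $r\ge2$. Then $B_2(z)\subset V^\perp=\mathcal N_{S_1}(z)$. By Proposition 2.1(ii), $0\in B_2(z)$ whenever $B_2(z)\ne\emptyset$. The relative interior points that belong to $\operatorname{dom}B_2$ are dense in $S_1$. Hence $S_2=S_1$, a contradiction. The last assertion follows from Theorem 4.2(i). □

In the model of [14, Subsection 4.2], the mappings $T_k$ are the projections onto the capacity half-spaces and the nonnegative orthant, and $C$ is compact. Source $s$ holds the operator $w_s(\mathrm{Id}-P_{D_s})$, where $w_s>0$ and $D_s$ is the half-space expressing its rate demand. All these mappings are piecewise affine.

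The objective of source $s$ is the negative of a weighted logarithmic utility of its own rate. Choose a compact interval of nonnegative rates that contains all feasible ones. Outside it, continue the objective by its quadratic Taylor polynomials at the endpoints. This leaves the problem unchanged and gives (A3).

Proposition 4.2 now shows that the decentralized iteration finds the optimal allocation for the step sizes (3) with any $0<b<a<1$, and for any fixed order of the sources and of the links. The demands need not be compatible with the capacities.

### 4.5 Application to stochastic linear-quadratic control

The regularized problem in [14, Subsection 4.3] is posed on a space of symmetric matrices. It involves three sets $\mathcal K_1,\mathcal K_2,\mathcal K_3$, each given by linear equations or a linear matrix inequality. Its data are
$$T_1=P_{\mathcal K_1},\qquad T_2=P_{\mathcal K_2},\qquad A=\mathrm{Id}-P_{\mathcal K_3},\qquad f(X)=-\operatorname{Tr}(X)+\frac\epsilon2\|X\|_{\mathrm F}^2,$$
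where $\epsilon>0$. The three sets, and hence their projections, are semialgebraic.

Suppose that $\mathcal K_3\neq\emptyset$ and that $\mathrm{d}(\cdot,\mathcal K_3)$ attains its minimum on the nonempty set $\mathcal K_1\cap\mathcal K_2$. Then Assumption 3.1 holds. By Corollary 4.1, Algorithm 1 with the step sizes (6) converges to the minimizer of $f$ among the points of $\mathcal K_1\cap\mathcal K_2$ nearest to $\mathcal K_3$. This requires neither strict feasibility nor knowledge of an error bound exponent.

## 5 Conclusion and future work

For semialgebraic constraints and step sizes satisfying Assumption 4.1, the incremental algorithm is governed by a finite hierarchy that can be longer than the one supplied to it. The relative size of the two step sizes determines where the objective enters this hierarchy. Hidden levels can have any finite number and any increasing rational exponents greater than $1$, and they can depend on the order of the operators. Condition (5) is exactly what places the objective after the given constraints and before all hidden levels in every instance.

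Two questions remain open here. Theorem 4.3(i) realizes hierarchies of convex functions with arbitrary exponents, but we do not know which exponents can accompany a prescribed chain of general monotone operators. In addition, our results are asymptotic. It would be useful to estimate $\theta_2$ while the algorithm runs, and to determine the convergence rates attainable with such an estimate.
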